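\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\EL}{\mathbf{EL}}
\newcommand{\PAL}{\mathbf{PAL}}
\newcommand{\LUT}{\mathbf{LUT}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Reset}{\mathrm{Reset}}
\newcommand{\Tick}{\mathrm{Tick}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{{\bar\epsilon}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Unknowable Truths and Infinitary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

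\begin{document}
\maketitle

\begin{abstract}
Fan axiomatized the logic of unknowable truths over reflexive frames by means of a rule with infinitely many premises. We show that no effective system can do the same. For every nonempty finite set of agents, validity over reflexive frames is $\Pi^1_1$-complete, already when the unknowability operator is nested to depth two, and no recursive ordinal bounds the heights of the derivations needed in Fan's system. Validity is also $\Pi^1_1$-complete over KTB, S4 and S4.2 frames, even with one agent, and over S5 frames with at least two agents. On the positive side, we give a finitary axiomatization, over reflexive frames, of the fragment in which the unknowability operator is not nested and does not occur within announcement formulas.
\end{abstract}

\section{Introduction}

This article asks how much infinitary reasoning is needed to prove the laws of unknowable truth. By Fitch's argument~\cite{fitch}, an agent who is ignorant of some truth is also unable to know some truth. Following the reading of `knowable' as `known after an announcement'~\cite{apal}, Fan~\cite{fan} introduced a logic $\LUT$ in which $U_i\phi$ says that $\phi$ holds, but no truthful announcement would let agent $i$ know it. The main theorem of~\cite{fan} is that a certain proof system is sound and complete over reflexive frames.

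That system has a rule with one premise for each epistemic formula. Its completeness therefore gives no procedure for listing the validities, and one would like to replace the rule by a finitary one.

Related questions have been studied for arbitrary public announcement logic (APAL), of which $\LUT$ is a fragment. A finitary rule for APAL was proposed in~\cite{apal}, but Kuijer found it to be unsound (see~\cite[Sec.~1]{gk}). Multi-agent APAL is undecidable over S5 frames~\cite{fvd,adf}, and so is the knowability logic LK of Liu, Fan, van Ditmarsch and Kuijer when there are at least three agents~\cite{lk}. Undecidability, however, is compatible with a finitary axiomatization. The closest earlier result is due to Galimullin and Kuijer~\cite{gk}: satisfiability for APAL \emph{with common knowledge} is $\Sigma^1_1$-hard over S5 frames. Their proof uses three agents and depends on common knowledge.

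In this paper, we show that validity in $\LUT$ over reflexive frames is $\Pi^1_1$-complete, with no common knowledge and with as few as one agent. We also treat the usual stronger conditions on knowledge. The complexity of validity is as follows; the decidable entry goes back to~\cite{apal}.
\[
\begin{array}{|l||c|c|}
\hline
\text{Frames} & \text{One agent} & \text{Two or more agents}\\
\hline
\text{KT, KTB, S4, S4.2} & \Pi^1_1\text{-complete} & \Pi^1_1\text{-complete}\\
\text{S5} & \text{decidable} & \Pi^1_1\text{-complete}\\
\hline
\end{array}
\]
This sharpens Fan's theorem in two ways. The closure ordinal of the proof system is exactly $\omega_1^{\mathrm{CK}}$, the first nonrecursive ordinal, and there is no effective substitute for the system. We also identify a fragment for which a finitary rule does suffice.

The lower bounds encode recurring runs of counter machines, a problem used for temporal logic in~\cite{ah}. Two further ideas are borrowed. Testing modal equivalence by quantifying over announcements comes from French and van Ditmarsch~\cite{fvd}. The observation that a distant irregularity makes the states of a periodic chain definable is from an expressivity argument of Kooi (see~\cite[Sec.~3.3]{tba}). The main new work is to force recurrence without common knowledge. Over reflexive frames, the obstacle is that a model may contain long unintended paths of states that look alike. Over transitive frames with one agent, the obstacle is that every reachable state is only one step away. We give a separate construction for each.

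Section~\ref{sec.syntax} recalls the logic. Section~\ref{sec.properties} shows that it can express certain tests, counters and clocks. Section~\ref{sec.encoding} assembles these into an encoding of machines, and Section~\ref{sec.completeness} proves the main theorem. Section~\ref{sec.flat} gives the finitary axiomatization of the fragment, and Section~\ref{sec.conclusion} lists some open questions.

\section{Syntax and Semantics}\label{sec.syntax}

Fix a countably infinite set of propositional variables and a nonempty finite set $\Ag$ of agents.

\begin{definition}
With $p$ ranging over variables and $i$ over $\Ag$, the language $\LUT$ is given by
\[
\phi::= p\mid\neg\phi\mid(\phi\land\phi)\mid K_i\phi\mid[\phi]\phi\mid U_i\phi .
\]
Its $U$-free part is $\PAL$, and the announcement-free part of $\PAL$ is $\EL$. We write $\hat K_i$ for $\neg K_i\neg$ and $\langle\psi\rangle$ for $\neg[\psi]\neg$. The \emph{$U$-depth} is $0$ for variables, is unchanged by $\neg$ and $K_i$, and is raised by one by $U_i$. For $\phi\land\psi$ it is the maximum, and for $[\psi]\phi$ the sum, of the depths of $\phi$ and $\psi$.
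\end{definition}

\begin{definition}
A \emph{model} $\M=\langle S,\{R_i\}_{i\in\Ag},V\rangle$ has a nonempty set $S$ of states, reflexive relations $R_i$ on $S$, and a valuation $V$. Variables and Boolean connectives are interpreted as usual, and
\[
\begin{array}{|lll|}
\hline
\M,s\vDash K_i\phi&\iff&\M,x\vDash\phi\text{ whenever }sR_ix\\
\M,s\vDash[\psi]\phi&\iff&\M,s\vDash\psi\text{ implies }\M|_\psi,s\vDash\phi\\
\M,s\vDash U_i\phi&\iff&\M,s\vDash\phi\text{, and }\M,s\vDash[\chi]\neg K_i\phi\text{ for every }\chi\in\EL\\
\hline
\end{array}
\]
Here $\M|_\psi$ is the submodel on the states that satisfy $\psi$. These states \emph{survive} the announcement of $\psi$.
\end{definition}

KT is the class of all (reflexive) frames. In KTB, S4, S4.2 and S5, each $R_i$ is moreover symmetric, transitive, transitive and confluent, and an equivalence relation, respectively.

We use three standard facts without further comment. Every $\PAL$-formula is equivalent to an $\EL$-formula~\cite{del}. Bisimilar states satisfy the same $\EL$-formulas. Finally, truth of $\LUT$-formulas is invariant under generated submodels, by induction on $U$-depth and then on length.

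Fan's system $\mathbb{LUT}$ contains propositional logic, the axioms K and T and necessitation for each $K_i$, and distribution, necessitation and the five usual reduction axioms for announcements. To these it adds
\[
\text{AU}\quad U_i\phi\to\phi\land[\chi]\neg K_i\phi\quad(\chi\in\EL),
\qquad\quad
\text{RU}\quad\frac{\eta(\phi\land[\chi]\neg K_i\phi)\ \text{ for all }\chi\in\EL}{\eta(U_i\phi)},
\]
where $\eta$ is an \emph{admissible form}: $\eta::=\sharp\mid\psi\to\eta\mid K_j\eta\mid[\psi]\eta$.

\begin{theorem}[Fan~\cite{fan}]\label{thm.fan}
A formula is derivable in $\mathbb{LUT}$ iff it is valid over KT.
\end{theorem}

\section{Logical properties}\label{sec.properties}

Fix an agent $a$, a finite set $Q$ and a number $J\geq1$. Later, $Q$ will be the set of locations of a program and $J$ its number of counters. Throughout, $\eps\in\{0,1\}$ and $\beps=1-\eps$. We use the following \emph{colours}.
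\[
\begin{array}{|l|l|}
\hline
o,\ g_0,\dots,g_J&\text{testers}\\
m,\ m'&\text{sentinels}\\
h,\ e&\text{hubs and records}\\
l_0,\ l_1,\ l_2,\ l_3&\text{states of chains}\\
k_0,\ k_1,\ z&\text{states of rulers, and end marks}\\
f_\eps,\ f'_\eps,\ q^\eps\ (q\in Q)&\text{pointers and locations of \emph{side} }\eps\\
u,\ t&\text{auxiliary pointers and tags}\\
\hline
\end{array}
\]
Each colour has its own variable. We identify the colour with the formula saying that this variable is true and the other colour variables are false. Thus a state has at most one colour. Put
\[
c=o\lor g_0\lor\dots\lor g_J,\qquad k=k_0\lor k_1,\qquad l=l_0\lor l_1\lor l_2\lor l_3 .
\]
A \emph{tester} is a state satisfying $c$.

We say that $s$ \emph{sees} $x$, or that $x$ is a \emph{successor} of $s$, if $sR_ix$ for some $i$. Put $\Diamond\phi=\bigvee_i\hat K_i\phi$ and $\Box=\neg\Diamond\neg$. If $A$ is a colour or a disjunction of colours, put $\Diamond_A\phi=\Diamond(A\land\phi)$. For a word $w=A_1\cdots A_n$, put $\Diamond_w=\Diamond_{A_1}\cdots\Diamond_{A_n}$ and $\Box_w=\neg\Diamond_w\neg$. Let $s[w]$ be the set of endpoints of paths $s,x_1,\dots,x_n$ with $x_j\vDash A_j$ for each $j$.

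A \emph{colour formula} is built from $\top$ and $\hat K_am'$ by Boolean connectives and the operators $\Diamond_A$. It \emph{avoids} the colours not used in this construction. An immediate induction gives:
\begin{center}
$(\star)$\quad deleting states of avoided colours does not change the truth\\ of a colour formula at the remaining states.
\end{center}

\subsection{Tests}

We would like to say that no announcement makes $\psi$ true. But $U_a$ speaks only of what can become \emph{known}, and it requires its argument to be true at present. A Moore sentence about a sentinel deals with both points. Define
\[
\N\psi=U_a\big(\neg m\land((c\land K_a\neg m)\to\psi)\big).
\]

\begin{proposition}\label{prop.never}
Let $s$ be a tester in $\M$.
\begin{enumerate}
\item[(1)] If $s\vDash\hat K_am$, and $s\vDash[\chi]\neg\psi$ for all $\chi\in\EL$, then $s\vDash\N\psi$.
\item[(2)] Let $\psi_0$ be a colour formula avoiding $m$ and the tester colours, such that $c\land\psi_0\to\psi$ is valid. If $s\vDash\N\psi$, then $s\vDash[\chi]\neg\psi_0$ for all $\chi\in\EL$.
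\end{enumerate}
\end{proposition}

\begin{proof}
Write $\N\psi$ as $U_a\theta$.

(1) Since $s\vDash\neg m\land\hat K_am$, we have $s\vDash\theta$. If $K_a\theta$ held at $s$ after some announcement, then $K_a\neg m$ and $\theta$ would hold there, and hence so would $\psi$. This is excluded by assumption.

(2) Suppose that $s\vDash\langle\chi\rangle\psi_0$. Let $\chi'\in\EL$ be equivalent to $\chi\land\neg m\land(c\to\langle\chi\rangle\psi_0)$. Then $s\vDash\chi'$, and $\M|_{\chi'}$ arises from $\M|_\chi$ by deleting the $m$-states and the testers at which $\psi_0$ fails. By $(\star)$, every tester in $\M|_{\chi'}$ satisfies $\psi_0$, and hence $\psi$. So $\theta$ holds throughout $\M|_{\chi'}$, contradicting $s\vDash U_a\theta$.
\end{proof}

With one exception, in Prop.~\ref{prop.clockT}, we use (2) with $\psi_0=\psi$.

We can now compare what two states see. Let $A,B$ be colours and let $C$ be a disjunction of colours other than $A$ and $B$, where no tester or sentinel colour is involved. Define
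\[
A\preceq_CB\ =\ \N(\Diamond_{AC}\top\land\Diamond_B\neg\Diamond_C\top).
\]

\begin{proposition}\label{prop.compare}
If a tester $s$ satisfies $A\preceq_CB$, then for all $x\in s[A]$, $y\in s[B]$ and $\chi\in\EL$,
\[
x\vDash\Diamond_C\chi\quad\text{implies}\quad y\vDash\Diamond_C\chi .
\]
The converse holds if $s\vDash\hat K_am$.
\end{proposition}

\begin{proof}
If $x\vDash\Diamond_C\chi$ and $y\nvDash\Diamond_C\chi$, then announcing $C\to\chi$ makes the argument of $\N$ true at $s$. Conversely, if announcing $\chi$ makes it true, then its two witnesses $x,y$ satisfy $\Diamond_C\chi$ and $\neg\Diamond_C\chi$, respectively, in $\M$. Now apply Prop.~\ref{prop.never}.
\end{proof}

We define $\N'$ and $\preceq'$ in the same way with $m'$ in place of $m$. Both propositions hold for them, with the same replacement.

\subsection{Counters}

Numbers will be lengths of coloured paths. Let $\lambda$ be the word $l_0l_3l_2l_1$, and define, with values in $\mathbb N\cup\{\infty\}$ and with $\sup\emptyset=0$,
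\[
\rk(x)=\sup\{n\mid x\vDash\Diamond_{\lambda^n}\top\},\qquad
\val_\eps(s)=\sup\{\rk(x)\mid x\in s[f_\eps]\}.
\]
For $n\in\mathbb N$, conditions such as $\rk\geq n$ and $\val_\eps=n$ are expressed by colour formulas, and we use them as such. Put
\begin{align*}
\mathrm{Le}_\eps&=\Diamond_{f_\beps}\top\land(f_\eps\preceq_{l_0}f_\beps),\\
\mathrm{Lt}_\eps&=\Diamond_{f_\beps\lambda t}\top\land
 \N\big(\Diamond_{f_\eps l_0}\top\land\Diamond_{f_\beps\lambda}(\Diamond_t\top\land\neg\Diamond_{l_0}\top)\big),\\
\mathrm{Near}_\eps&=\Diamond_{f_\eps}\top\land
 \N\big(\Diamond_{f_\beps\lambda l_0}\top\land\Diamond_{f_\eps}\neg\Diamond_{l_0}\top\big).
\end{align*}

\begin{proposition}\label{prop.counter}
Let $s$ be a tester.
\begin{enumerate}
\item[(1)] At $s$, $\mathrm{Le}_\eps$ implies $\val_\eps\leq\val_\beps$; $\mathrm{Lt}_\eps$ implies $\val_\eps+1\leq\val_\beps$; and $\mathrm{Near}_\eps$ implies $\val_\beps\leq\val_\eps+1$.
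\item[(2)] Suppose that $s\vDash\hat K_am$ and that $s[f_0]$ and $s[f_1]$ are singletons. Then at $s$:
\begin{itemize}
\item $\mathrm{Le}_\eps$ holds if $s[f_\eps l_0]\subseteq s[f_\beps l_0]$;
\item $\mathrm{Lt}_\eps$ holds if exactly one state of $s[f_\beps\lambda]$ sees a tag, and this state sees all of $s[f_\eps l_0]$;
\item $\mathrm{Near}_\eps$ holds if $s[f_\beps\lambda l_0]\subseteq s[f_\eps l_0]$.
\end{itemize}
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The claim about $\mathrm{Le}_\eps$ follows from Prop.~\ref{prop.compare}. For the others, let $\beta_n=l_0\to\Diamond_{l_3l_2l_1\lambda^n}\top$. A state has an $l_0$-successor that survives $\beta_n$ iff its rank exceeds $n$.

Assume $\mathrm{Lt}_\eps$. Choose $x\in s[f_\beps\lambda]$ that sees a tag, and let $n=\rk(x)$. Then $n+1\leq\val_\beps$. If $\val_\eps>n$, announce $\beta_n$. The path to $x$ survives, and so does some state of $s[f_\eps l_0]$, but no $l_0$-successor of $x$ does. This contradicts Prop.~\ref{prop.never}(2). Hence $\val_\eps\leq n$.

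Assume $\mathrm{Near}_\eps$. Choose $x\in s[f_\eps]$ and let $n=\rk(x)\leq\val_\eps$. If $\val_\beps>n+1$, there is a path from $s$ with colours $f_\beps\lambda^{n+2}$. Its first two $l_0$-states survive $\beta_n$, but no $l_0$-successor of $x$ does. This again contradicts Prop.~\ref{prop.never}(2).

(2) In each case the hypothesis makes the argument of $\N$ false at $s$ in every submodel containing $s$. Apply Prop.~\ref{prop.never}(1).
\end{proof}

\subsection{Clocks}

To force something to happen infinitely often, we need a quantity that can be set to an arbitrary \emph{finite} value and then has to decrease. Let $\pi_\eps$ be the Boolean formula whose announcement deletes exactly the states coloured $u$, $t$, or a colour of side $\beps$.

\begin{definition}[Clock]
A \emph{clock} for a class of frames consists of formulas $\Reset_\eps$ and $\Tick_\eps$, and colour formulas $T^\eps_n$ ($n\in\mathbb N$) that avoid the colours deleted by $\pi_\eps$. At every tester in a model on a frame of the class, they must satisfy:
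\begin{enumerate}
\item[(C1)] if $\Reset_\eps$ holds, then $T^\eps_n$ holds for some $n$;
\item[(C2)] if $\Tick_\eps\land T^\eps_n$ holds, then $T^\beps_{n'}$ holds for some $n'<n$.
\end{enumerate}
\end{definition}

\paragraph{The ruler clock.}
The first clock measures distance to an end mark. With $\min\emptyset=\infty$, let
\[
d(x)=\min\{n\mid x\vDash\Diamond_{k^nz}\top\},\qquad D(x)=\min\{d(y)\mid y\in x[k]\}.
\]
The conditions $d\leq n$ and $D\leq n$ are colour formulas. In the intended model, $f_\eps$ points to the current position on a ruler and $f'_\eps$ to the previous one. Put
\begin{align*}
T^\eps_n&=\Diamond_{f_\eps}(D\leq n)\land\Diamond_{f'_\eps}(D\geq n),\\
\vartheta&=(k_0\land\Diamond k_1)\lor\Diamond\Diamond\neg\Diamond k_0,\\
\Reset_\eps&=\Diamond_{f'_\eps}\neg\Diamond_k\top\land
 \Diamond_{f_\eps k}\big([k]U_a\vartheta\land[k\lor z]\neg U_a\vartheta\big),\\
\Cut_\eps&=\hat K_am'\land\Diamond_{f'_\eps}\neg\Diamond_k\top\land\Diamond_{f_\beps}\neg\Diamond_k\top
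 \land\neg\Diamond_{f_\eps}\top\land\neg\Diamond_{f'_\beps}\top\land\Box_u(\Diamond_k\top\land\neg\Diamond_t\top).
\end{align*}
Let $\Tick_\eps$ be the conjunction of the following formulas.
\begin{enumerate}
\item[(t1)] $\bigvee_{j\in\{0,1\}}\big(\Box_{uk}k_j\land\Box_{f'_\eps k}\neg k_j\land\Box_{f_\beps k}\neg k_j\big)$
\item[(t2)] $\Diamond_u(\Diamond_t\top\land\Box_{kk}\Diamond_t\top)\land\Diamond_u(\Diamond_k\top\land\neg\Diamond_{kkt}\top\land\neg\Diamond_{kz}\top)$
\item[(t3)] $\N\big(\Diamond_{f_\eps k}\top\land\Diamond_u(\Diamond_t\top\land\neg\Diamond_k\top)\big)$
\item[(t4)] $\Diamond_{f_\beps}\top\land\Diamond_{f'_\beps}\top\land(f'_\beps\preceq_kf_\eps)$
\item[(t5)] $\hat K_am'\land\N\big(\Cut_\eps\land\neg(u\preceq'_ku)\big)$
\end{enumerate}
The idea is that one $u$-pointer watches the current position and another watches a reference state. By (t5), the two cannot be told apart once the previous and the next position have been removed. A shortest path to $z$ that bypassed both positions would let us tell them apart.

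\begin{proposition}\label{prop.clockT}
These formulas form a clock for KT.
\end{proposition}

\begin{proof}
Let $s$ be a tester in $\M$.

(C1) Let $y\in s[f_\eps k]$ witness the second conjunct of $\Reset_\eps$. If $d(y)=\infty$, then $y$ generates the same submodel in $\M|_k$ as in $\M|_{k\lor z}$. This is impossible, since $U_a\vartheta$ has different truth values at $y$ in these models. So $n=d(y)$ is finite. The first conjunct gives an $f'_\eps$-pointer with $D=\infty$, and thus $T^\eps_n$ holds.

(C2) Let $u_1,u_2$ witness the two conjuncts of (t2), and put $N=D(u_1)$. Every $x\in s[f_\eps]$ has $D(x)\geq N$, since otherwise announcing $k\to(d\leq D(x))$ would contradict (t3). By $T^\eps_n$, it follows that $N\leq n$, and that some $x_1\in s[f'_\eps]$ has $D(x_1)\geq N$. By (t4) and Prop.~\ref{prop.compare}, some state in $s[f'_\beps]$ has $D\geq N$. Choose $x_2\in s[f_\beps]$. It suffices to show that $D(x_2)<N$, for then $T^\beps_{N-1}$ holds.

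Suppose that $D(x_2)\geq N$, and take $j$ as in (t1). Let $X$ be the set of $k$-states that have colour $k_j$ or satisfy $d<N$, with one modification: \emph{if $D(u_2)=N$, we omit the states that satisfy $d=N-1$ and see no tag.} In that case $N\geq1$, by (t2). The set $X$ is $\EL$-definable. Make the announcement that retains exactly
\begin{itemize}
\item the states in $X$, and the $u$-states that see a state in $X$;
\item the testers, and the states coloured $m'$, $z$, $f'_\eps$ or $f_\beps$.
\end{itemize}
The $k$-successors of $x_1$ and $x_2$ satisfy $d\geq N$ and do not have colour $k_j$, so they are deleted. Hence $\Cut_\eps$ holds at $s$ afterwards. Write $D'$ for $D$ as computed in the new model, and note that $D'\geq D$.

First, $u_1$ survives and $D'(u_1)=N$. Indeed, there is a path $u_1,y_N,\dots,y_0$ through $k$-states with $d(y_r)=r$. The state $y_N$ has colour $k_j$ by (t1), and $y_{N-1}$, if present, sees a tag by (t2). So all $y_r$ lie in $X$.

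Second, $u_2$ survives, since $u_2[k]$ is nonempty and included in $X$. We claim that $D'(u_2)\neq N$.
\begin{itemize}
\item If $D(u_2)<N$, then a path witnessing this survives, so $D'(u_2)<N$.
\item If $D(u_2)>N$, then $D'(u_2)>N$.
\item If $D(u_2)=N$, then on any path witnessing this, the second $k$-state satisfies $d=N-1$. It sees no tag, by (t2), and so it is deleted. Hence $D'(u_2)>N$.
\end{itemize}
Let $N'=\min\{D'(u_1),D'(u_2)\}$. After the announcement, $s$ satisfies the colour formula
\[
\psi_0=\Cut_\eps\land\Diamond_u(D\leq N')\land\Diamond_u(D>N'),
\]
which avoids $m$ and the tester colours. By Prop.~\ref{prop.compare}, the formula $c\land\psi_0\to\Cut_\eps\land\neg(u\preceq'_ku)$ is valid. By Prop.~\ref{prop.never}(2), this contradicts (t5).
\end{proof}

\paragraph{The ladder clock.}
With one transitive relation, $d$ takes only the values $0$ and $\infty$, so we use rank instead. The key is that, under suitable conditions, states of infinite rank cannot be told apart by means of end marks. Put $T^\eps_n=(\val_\eps=n)$ and $\Tick_\eps=\mathrm{Lt}_\beps$. Let $\Reset_\eps$ be the conjunction of the following formulas, where subscripts of $l$ are read modulo $4$.
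\begin{enumerate}
\item[(r1)] $\Box_l\Box(l\lor z)$
\item[(r2)] $\bigwedge_{j<4}\N\big(\Diamond_{l_j}\neg\Diamond_{l_{j+2}}\top\land\Diamond_{l_{j+2}}\neg\Diamond_{l_j}\top\big)$
\item[(r3)] $\N(\Diamond_z\top\land\Diamond_{l_2}\neg\Diamond_z\top)$
\item[(r4)] $f_\eps\preceq_{l_0}u$
\item[(r5)] $\hat K_am\land\neg(u\preceq_lu)\land[\neg z](u\preceq_lu)$
\end{enumerate}

\begin{proposition}\label{prop.clockS4}
If $\Ag=\{a\}$, these formulas form a clock for S4.
\end{proposition}

\begin{proof}
(C2) follows from Prop.~\ref{prop.counter}(1). For (C1), let $s$ be a tester in a transitive model $\M$, and suppose that $s\vDash\Reset_\eps$ but $\val_\eps(s)=\infty$. By (r4), all states of $s[u]$ have infinite rank. Put $\M'=\M|_{\neg z}$. Ranks are the same in $\M$ and $\M'$. By transitivity, rank does not increase along $R_a$.

\emph{Claim 1.} If $s$ sees $x$ and $\rk(x)>n$, then for every $\chi\in\EL$, the states $x$ and $s$ agree in $\M$ on $\Diamond_l((\rk<n)\land\chi)$ and on $\Diamond_z\chi$.

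By transitivity, either formula passes from $x$ to $s$. For the converse, note that $x$ sees states of rank at least $n$ in all four colours $l_j$, namely the first four states on a path with colours $\lambda^{n+1}$. Suppose that $y\in s[l_j]$ satisfies $(\rk<n)\land\chi$. Choose $x'\in x[l_{j+2}]$ of rank at least $n$, and announce
\[
\big(l_j\to((\rk<n)\land\chi)\big)\land\big(l_{j+2}\to(\rk\geq n)\big).
\]
Both $y$ and $x'$ survive, and $y$ sees no surviving $l_{j+2}$-state. By (r2), $x'$ sees a surviving $l_j$-state, and hence so does $x$. For $\Diamond_z\chi$, announce $z\to\chi$ and apply (r3) to an $l_2$-successor of $x$. This proves Claim~1.

Call $(n,\chi')$ a \emph{translation} of $\chi\in\EL$ if $\chi'\in\EL$ and, for all $x\in s[l]$ of rank at least $n$, we have $\M,x\vDash\chi$ iff $\M',x\vDash\chi'$.

\emph{Claim 2.} If $(n,\chi')$ is a translation of $\chi$, then there is $\chi''\in\EL$ such that for all $x\in s[l]\cup s[u]$ with $\rk(x)>n$,
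\[
\M,x\vDash\Diamond_l\chi\iff\M',x\vDash\Diamond_l\chi''.
\]

If $\M,s\vDash\Diamond_l((\rk<n)\land\chi)$, take $\chi''=\top$. The left side is then true by Claim~1, and the right side because $\rk(x)>0$. Otherwise, since $x[l]\subseteq s[l]$, all witnesses for the left side have rank at least $n$, and we take $\chi''=(\rk\geq n)\land\chi'$. This proves Claim~2.

Every $\EL$-formula has a translation, by induction. Variables and Boolean connectives are immediate. On $s[l]$, the formula $\Diamond\chi$ is equivalent to $\Diamond_l\chi\lor\Diamond_z\chi$ by (r1). Claim~2 translates the first disjunct, and by Claim~1 the second is constant on the states of positive rank.

By the last conjunct of (r5) and Prop.~\ref{prop.compare}, the states of $s[u]$ agree in $\M'$ on all formulas $\Diamond_l\chi''$. They have infinite rank, so by Claim~2 they agree in $\M$ on all formulas $\Diamond_l\chi$. Since $s\vDash\hat K_am$, Prop.~\ref{prop.compare} gives $s\vDash u\preceq_lu$, contradicting (r5).
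\end{proof}

\section{Encoding and Soundness}\label{sec.encoding}

We now attach a formula to each program, and show that every model of the formula yields a recurring run.

\begin{definition}[Programs]
The \emph{operations} eq, inc, dec and zero are the relations on pairs $(n,n')$ of natural numbers given by $n'=n$, $n'=n+1$, $n=n'+1$ and $n=n'=0$, respectively. A \emph{program} $\Prog$ has a finite set $Q$ of locations, an initial location $q_{\rm in}$, a number $J\geq1$, and finitely many \emph{instructions} $\tau=(q,O_1,\dots,O_J,q')$, where the $O_j$ are operations. Such an instruction leads from the configuration $(q,n_1,\dots,n_J)$ to $(q',n'_1,\dots,n'_J)$ if $(n_j,n'_j)\in O_j$ for all $j$.

Some instructions are \emph{starred}. We require $(q_{\rm in},\mathrm{dec},\mathrm{eq},\dots,\mathrm{eq},q_{\rm in})$ to be a starred instruction, called the \emph{countdown}. A \emph{recurring run} is an infinite computation from $\gamma_0=(q_{\rm in},0,\dots,0)$ that uses starred instructions infinitely often.
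\end{definition}

The countdown serves only to extend runs backwards in Section~\ref{sec.completeness}. The next lemma is a version of a known fact~\cite{ah}.

\begin{lemma}\label{lem.recurring}
The existence of a recurring run is $\Sigma^1_1$-hard.
\end{lemma}

\begin{proof}
By Kleene's normal form~\cite{sacks}, for each $\Sigma^1_1$ set $Y$ there are uniformly decidable trees $\mathcal T_n\subseteq\mathbb N^{<\omega}$ such that $n\in Y$ iff $\mathcal T_n$ has an infinite branch. Counter machines compute all recursive functions~\cite{minsky}. So from $n$ we can construct a program that leaves $q_{\rm in}$ for good, stores the empty sequence, and then repeats the following. It chooses a number by a nondeterministic loop of increments and appends it to the stored sequence. If the result is in $\mathcal T_n$, it executes a starred instruction, and otherwise it stops. No other instruction is starred, except for the countdown, which is never applicable. This program has a recurring run iff $n\in Y$.
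\end{proof}

A step of a run will be represented by a record. The record displays the old configuration on one side and the new configuration on the other, and the two sides exchange roles at each step. There are two hubs, one for each parity. We link the steps by requiring that the hubs see the same records once either side has been erased.

\begin{definition}[Encoding]
Fix a program $\Prog$ and a clock. To each operation $O$ we assign a formula $O^\eps$:
\[
\mathrm{eq}^\eps=\mathrm{Le}_0\land\mathrm{Le}_1,\quad
\mathrm{inc}^\eps=\mathrm{Lt}_\eps\land\mathrm{Near}_\eps,\quad
\mathrm{dec}^\eps=\mathrm{inc}^\beps,\quad
\mathrm{zero}^\eps=(\val_0=0)\land(\val_1=0).
\]
Let $\gamma=(q,n_1,\dots,n_J)$ and $\tau=(q,O_1,\dots,O_J,q')$. Let $\mathrm{Clock}_\eps(\tau)$ be $\Reset_\beps$ if $\tau$ is starred, and $\Tick_\eps$ otherwise. Put
\begin{align*}
\mathrm{At}_\eps(q)&=\Diamond_{q^\eps}\top\land\bigwedge_{r\in Q\setminus\{q\}}\neg\Diamond_{r^\eps}\top,\\
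\mathrm{Conf}_\eps(\gamma)&=\mathrm{At}_\eps(q)\land\bigwedge_{j=1}^J\Diamond_{g_j}(\val_\eps=n_j),\\
\mathrm{Step}_\eps(\tau)&=\mathrm{At}_\eps(q)\land\mathrm{At}_\beps(q')\land\bigwedge_{j=1}^J\Box_{g_j}O_j^\eps\land\Box_{g_0}\mathrm{Clock}_\eps(\tau),\\
\Phi_\Prog&=o\land\Diamond_{he}\big(\mathrm{Conf}_0(\gamma_0)\land\Diamond_{g_0}\Reset_0\big)\land
 \bigwedge_{\eps}\Big(\Diamond_h\Box_e\bigvee_\tau\mathrm{Step}_\eps(\tau)\land[\pi_\eps](h\preceq_eh)\Big).
\end{align*}
\end{definition}

For either of our clocks, $\Phi_\Prog$ is computable from $\Prog$, and all announcements written in it are Boolean. Its $U$-depth is $2$ for the ruler clock and $1$ for the ladder clock.

\begin{proposition}\label{prop.sound}
If $\Phi_\Prog$ is built from a clock for a class of frames and is satisfiable over that class, then $\Prog$ has a recurring run.
\end{proposition}

\begin{proof}
Let $\M,s\vDash\Phi_\Prog$, and put $E_\eps(\gamma,n)=\mathrm{Conf}_\eps(\gamma)\land\Diamond_{g_0}T^\eps_n$. By (C1), $s\vDash\Diamond_{he}E_0(\gamma_0,n)$ for some $n$.

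Suppose that $s\vDash\Diamond_{he}E_\eps(\gamma,n)$. The colour formula $\Diamond_eE_\eps(\gamma,n)$ avoids the colours deleted by $\pi_\eps$. By $(\star)$ and Prop.~\ref{prop.compare}, applied in $\M|_{\pi_\eps}$, it holds in $\M$ at \emph{every} state of $s[h]$. So some state of $s[he]$ satisfies $E_\eps(\gamma,n)\land\mathrm{Step}_\eps(\tau)$ for some $\tau$. The formula $\mathrm{At}_\eps$ determines a unique location, so $\tau$ starts at the location of $\gamma$.

Apply Prop.~\ref{prop.counter}(1) to the $g_j$-states that witness $\mathrm{Conf}_\eps(\gamma)$, and apply (C1) or (C2) to the $g_0$-state that satisfies $T^\eps_n$. We obtain $\gamma'$ and $n'$ such that $\tau$ leads from $\gamma$ to $\gamma'$ and $s\vDash\Diamond_{he}E_\beps(\gamma',n')$. Moreover, $n'<n$ unless $\tau$ is starred.

Iterating gives an infinite run from $\gamma_0$. It is recurring, since a natural number cannot decrease forever.
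\end{proof}

\section{$\Pi^1_1$-Completeness}\label{sec.completeness}

It remains to turn a recurring run into a model. Let the run have configurations $\gamma_i$ and instructions $\tau_i$, with $\tau_i$ leading from $\gamma_i$ to $\gamma_{i+1}$. Extend it to all $i\in\mathbb Z$: for $n>0$, put $\gamma_{-n}=(q_{\rm in},n,0,\dots,0)$ and let $\tau_{-n}$ be the countdown. Define
\[
\alpha_i=\min\{n\geq0\mid\tau_{i-n-1}\text{ is starred}\},\qquad
\rho_i=\min\{n\geq0\mid\tau_{i+n}\text{ is starred}\}.
\]
Both are finite. If $\tau_i$ is starred, then $\alpha_{i+1}=0$. Otherwise $\alpha_{i+1}=\alpha_i+1$ and $\rho_{i+1}=\rho_i-1$.

Our two models share a \emph{skeleton}. It has a root of colour $o$, hubs $h_0,h_1$ of colour $h$, and records $e_i$ ($i\in\mathbb Z$) of colour $e$. If $i\equiv\eps\pmod 2$, then $e_i$ belongs to $h_\eps$, and it \emph{displays} time $i$ on side $\eps$ and time $i+1$ on side $\beps$. It has two leaves, coloured $q^\eps$ and $(q')^\beps$, where $q,q'$ are the locations of $\gamma_i,\gamma_{i+1}$. It also has its own testers, coloured $g_0,\dots,g_J$. Each of these has a private \emph{gadget}, which represents the clock for $g_0$ and counter $j$ for $g_j$. Unless we say otherwise, the only variable true at a state is that of its colour.

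\begin{lemma}\label{lem.modelS5}
Let $\Phi_\Prog$ be built from the ruler clock, and let $\Prog$ have a recurring run. Then $\Phi_\Prog$ is satisfiable over S5 if $|\Ag|\geq2$, and over KTB if $|\Ag|=1$.
\end{lemma}

\begin{proof}
We define two partitions, into $a$-classes and $b$-classes; classes not mentioned are singletons. If $|\Ag|\geq2$, they give the relations of $a$ and of a second agent $b$, and any further agents get the identity. If $|\Ag|=1$, then $R_a$ is the union of the two equivalence relations. The verification is the same in both cases.

\emph{Skeleton.} The root forms an $a$-class with an $m$-state, and a $b$-class with the two hubs. Each hub forms an $a$-class with its records. Each record forms a $b$-class with its leaves and testers. Each of these testers forms an $a$-class with a new $m$-state, a new $m'$-state and all pointers of its gadget.

\emph{Counter gadgets.} Take states $x_n$ ($n\geq0$) of colour $l_{n\bmod4}$. The sets $\{x_{2n+1},x_{2n+2}\}$ are $a$-classes, and each pair $x_{2n},x_{2n+1}$ has a $b$-class of its own. If the value of the counter at the time displayed on side $\eps$ is $n$, add an $f_\eps$-pointer to the $b$-class of $x_{4n}$. If the two values are $n$ and $n+1$, in either order, also add a tag to the $b$-class of $x_{4n}$.

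A pointer for the value $n$ has $x_{4n}$ as its only $l_0$-successor, and it has rank $n$. From a pointer for $n+1$, the only $\lambda$-path ends in $x_{4n+1}$, whose only $l_0$-successor is $x_{4n}$. So Prop.~\ref{prop.counter}(2) gives the required formula $O_j^\eps$.

\emph{Clock gadgets.} A \emph{ruler of length $n$}, for $n\geq2$, has states $y_1,y_2,\dots$ and $a$-classes $\{y_{2j+1},y_{2j+2}\}$ ($j\geq0$). Its $b$-classes are called cells. Cell $0$ contains $y_1$, and cell $j\geq1$ contains $y_{2j}$ and $y_{2j+1}$. The $y$-states in cell $j$ have colour $k_{j\bmod2}$. Every cell also contains a tag, and cell $n$ contains a $z$-state.

To display time $i$ on side $\eps$, use a ruler of length $\alpha_i+\rho_i+2$. Put an $f_\eps$-pointer in cell $\alpha_i$ and an $f'_\eps$-pointer in cell $\alpha_i-1$; if $\alpha_i=0$, the latter lies in no cell. If $\tau_i$ is starred, the two sides of $e_i$ use disjoint rulers. Otherwise they share one ruler, and we add two $u$-pointers. The first, $u_1$, lies in cell $\alpha_i$. The second, $u_2$, forms a $b$-class with a new state of colour $k_{\alpha_i\bmod2}$.

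Let $i\equiv\eps\pmod2$, and suppose first that $\tau_i$ is starred. We check $\Reset_\beps$. As $\alpha_{i+1}=0$, the $f'_\beps$-pointer sees no $k$-state, and the $f_\beps$-pointer sees $y_1$.
\begin{itemize}
\item In $\M|_k$, the component of $y_1$ is $\{y_1,y_2,\dots\}$, and $y_1\vDash\vartheta$. States of the same colour in this component are bisimilar. So an announcement true at $y_1$ retains either the whole component or just its $k_0$-states. In the first case $\vartheta$ fails at $y_2$, and in the second it fails at $y_1$. Thus $y_1\vDash U_a\vartheta$.
\item In $\M|_{k\lor z}$, we have $d(y_j)=2n-j$ for $j\leq2n$, where $n\geq2$ is the length of the ruler. After announcing $d\neq2n-4$, the component of $y_1$ is $\{y_1,y_2,y_3\}$. Now $y_3$ sees no $k_0$-state, so $\vartheta$ holds at all three states. Thus $y_1\nvDash U_a\vartheta$.
\end{itemize}

Suppose next that $\tau_i$ is not starred. We check $\Tick_\eps$. Conditions (t1) and (t2) hold by construction. The $f_\eps$-pointer, the $f'_\beps$-pointer and $u_1$ have the same $k$-successors, and $u_2$ sees no tag. This gives (t3) and (t4).

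For (t5), consider any announcement after which the tester satisfies $\Cut_\eps$. By Prop.~\ref{prop.never}(1), it suffices to show that $u\preceq'_ku$ then holds. If at most one $u$-pointer survives, this is immediate from Prop.~\ref{prop.compare}. Suppose that both survive. By $\Cut_\eps$, the $k$-states of the cells adjacent to cell $\alpha_i$ have been deleted. So have the tag and the other two pointers in cell $\alpha_i$, and this cell never contained a $z$-state. Hence, for each of $u_1$ and $u_2$, the rest of its $b$-class is a nonempty set of states of colour $k_{\alpha_i\bmod2}$, each alone in its $a$-class. Also, $u_1$ and $u_2$ share an $a$-class. The equivalence relation that identifies $u_1$ with $u_2$, and these $k$-states with each other, is therefore a bisimulation. Prop.~\ref{prop.compare} gives $u\preceq'_ku$.

\emph{The root.} We have shown that $e_i\vDash\mathrm{Step}_\eps(\tau_i)$ for $i\equiv\eps\pmod2$. The record $e_{-1}$ satisfies $\mathrm{Conf}_0(\gamma_0)\land\Diamond_{g_0}\Reset_0$. Finally, consider the component of the root in $\M|_{\pi_\eps}$. Up to isomorphism, the part of it attached to a record depends only on the time displayed on side $\eps$. For $i\equiv\eps\pmod2$, both $e_i$ and $e_{i-1}$ display time $i$ on that side. Exchanging the hubs, and all these pairs of records with their attached parts, is an automorphism of the component. By Prop.~\ref{prop.compare}, the root satisfies $[\pi_\eps](h\preceq_eh)$, and hence $\Phi_\Prog$.
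\end{proof}

\begin{lemma}\label{lem.modelS4}
Let $\Ag=\{a\}$, let $\Phi_\Prog$ be built from the ladder clock, and let $\Prog$ have a recurring run. Then $\Phi_\Prog$ is satisfiable on a partial order with a greatest element.
\end{lemma}

\begin{proof}
We describe an acyclic graph and let $R_a$ be its reflexive transitive closure. Edges lead from the root to the hubs, from each hub to its records, and from each record to its leaves and testers. Each of these testers has edges to a new $m$-state and to all states of its gadget. There is also a top state, to which every other state has an edge. It has colour $z$ and satisfies one extra variable $p$.

\emph{Counter gadgets.} Take states $x_n$ ($n\geq0$) of colour $l_{n\bmod4}$, with edges $x_{n+1}\to x_n$. To display the value $n$ on side $\eps$, add an $f_\eps$-pointer with an edge to $x_{4n}$. This pointer has rank $n$. If the two values are $n$ and $n+1$, add an edge from $x_{4n+1}$ to a tag. The $\lambda$-paths from the higher pointer then end in $x_1,x_5,\dots,x_{4n+1}$. All $l_0$-successors of these states are seen by the lower pointer. Only $x_{4n+1}$ sees the tag, and it has the same $l_0$-successors as the lower pointer. So Prop.~\ref{prop.counter}(2) again gives $O_j^\eps$.

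\emph{Clock gadgets.} Take states $x_n,y_n$ ($n\geq0$) of \emph{level} $n$ and colour $l_{n\bmod4}$, with edges
\[
x_{n+1}\to x_n,\qquad y_{n+1}\to y_n,\qquad x_{n+2}\to y_n,\qquad y_{n+2}\to x_n,
\]
and an edge from $x_0$ to a new $z$-state. A state of level $n$ in this ladder sees all ladder states of level at most $n-2$, but only one of level $n-1$. To display time $i$ on side $\eps$, add an $f_\eps$-pointer with an edge to $x_{4\rho_i}$.

Consider the gadget of $e_i$, where $i\equiv\eps\pmod2$, and put $n=\rho_{i+1}$. If $\tau_i$ is not starred, add an edge from $x_{4n+1}$ to a tag. Since $\rho_i=n+1$, the state $x_{4n+1}$ is the only endpoint of an $f_\eps\lambda$-path from the tester that sees the tag. It also sees $x_{4n}$, so $\Tick_\eps$ holds by Prop.~\ref{prop.counter}(2).

If $\tau_i$ is starred, add instead two $u$-pointers, with edges $u_1\to x_{4n+2}$ and $u_2\to y_{4n+2}$. We check $\Reset_\beps$. Condition (r1) is clear. Ladder states of colours $l_j$ and $l_{j+2}$ are always comparable, which gives (r2). Every $l_2$-state of the ladder sees both $z$-states seen by the tester, which gives (r3). Both $u$-pointers see $x_{4n}$, which gives (r4).

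For (r5), the ladder is a generated submodel of $\M|_{\neg z}$, and exchanging each $x_j$ with $y_j$ is an automorphism of it. So $[\neg z](u\preceq_lu)$ holds by Prop.~\ref{prop.compare}. On the other hand, put
\[
\xi_0=l_0\land\Diamond_z\neg p,\qquad\xi_{j+1}=l_{(j+1)\bmod4}\land\Diamond\xi_j .
\]
By induction on $j$, in $\M$ the formula $\xi_j$ is true at $x_j$, and false at $y_j$ and at all levels below $j$. So $\Diamond_l\xi_{4n+2}$ holds at $u_1$ but not at $u_2$, and $u\preceq_lu$ fails.

\emph{The root.} As before, the records satisfy the required Step formulas, and $e_{-1}$ witnesses the initial condition. For $i\equiv\eps\pmod2$, the records $e_i$ and $e_{i-1}$ generate isomorphic submodels of $\M|_{\pi_\eps}$. By Prop.~\ref{prop.compare}, the root satisfies $[\pi_\eps](h\preceq_eh)$, and hence $\Phi_\Prog$.
\end{proof}

The matching upper bound is routine.

\begin{lemma}\label{lem.upper}
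Validity over a class of frames defined by a first-order sentence is $\Pi^1_1$.
\end{lemma}

\begin{proof}
The standard translation extends to a translation of $\LUT$ into $L_{\omega_1\omega}$: announcements relativize quantifiers, and $U_i$ contributes a countable conjunction. By the L\"owenheim--Skolem theorem for $L_{\omega_1\omega}$, a formula satisfiable over the class has a model in it whose states are natural numbers.

For such a model, consider the set of triples $(\sigma,x,\phi)$ such that $x$ survives the finite sequence $\sigma$ of announcements and then satisfies $\phi$. The truth clauses form an arithmetical condition on the model and this set. They determine the set uniquely, by induction on $U$-depth and then on length. Thus satisfiability asserts the existence of a model and a set of triples meeting an arithmetical condition, and is $\Sigma^1_1$.
\end{proof}

We can now prove the main result.

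\begin{theorem}\label{thm.main}
Let $\Ag$ be finite and nonempty, and let $\mathcal C$ be one of KT, KTB, S4, S4.2 and S5.
\begin{enumerate}
\item[(1)] Unless $\mathcal C$ is S5 and $|\Ag|=1$, validity of $\LUT$-formulas over $\mathcal C$ is $\Pi^1_1$-complete. This holds already for formulas of $U$-depth at most $2$.
\item[(2)] If $|\Ag|=1$ and $\mathcal C$ is S4 or S4.2, it holds already for formulas of $U$-depth at most $1$.
\item[(3)] If $|\Ag|=1$, validity over S5 is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are given by Lemma~\ref{lem.upper}. By Lemma~\ref{lem.recurring}, for the lower bounds it suffices that $\Phi_\Prog$ be satisfiable over $\mathcal C$ iff $\Prog$ has a recurring run.

If $|\Ag|\geq2$, then $\mathcal C$ lies between S5 and KT. The equivalence then holds for the ruler clock, by Props.~\ref{prop.clockT} and~\ref{prop.sound} and Lemma~\ref{lem.modelS5}. The same argument covers KT and KTB with one agent. For S4 and S4.2 with one agent, it holds for the ladder clock, by Props.~\ref{prop.clockS4} and~\ref{prop.sound} and Lemma~\ref{lem.modelS4}; here we use that a partial order with a greatest element is confluent. This proves (1) and (2).

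Item (3) is essentially in~\cite{apal}, and we recall why it holds. We may assume that $R_a$ is universal. Let $P$ be a finite set of variables. By induction, the truth at $s$ of a formula over $P$ can be computed from the $P$-valuation of $s$ and the set of $P$-valuations realized in the model. For $U_a$, use that the announcements true at $s$ produce exactly those subsets of this set that contain the valuation of $s$. So there are only finitely many cases to check.
\end{proof}

Let us return to Fan's system. For an ordinal $\alpha$, let $\mathbf{Thm}_\alpha$ consist of the axioms of $\mathbb{LUT}$ and the conclusions of the rule instances whose premises all lie in $\bigcup_{\beta<\alpha}\mathbf{Thm}_\beta$. These are the formulas with a derivation of height at most $\alpha$.

\begin{corollary}\label{cor.height}
In each case of Theorem~\ref{thm.main}(1), no proof system with a recursively enumerable, or even hyperarithmetical, set of theorems is sound and complete. Over KT, every validity belongs to $\mathbf{Thm}_\alpha$ for some $\alpha<\omega_1^{\mathrm{CK}}$, but no single $\alpha<\omega_1^{\mathrm{CK}}$ suffices for all validities of $U$-depth at most $2$.
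\end{corollary}

\begin{proof}
A $\Pi^1_1$-complete set is not hyperarithmetical, which gives the first claim. The sets $\mathbf{Thm}_\alpha$ are the stages of a positive arithmetical inductive definition. The least fixed point of such a definition is the union of its stages below $\omega_1^{\mathrm{CK}}$, and each of these stages is hyperarithmetical~\cite{moschovakis,sacks}. By Theorem~\ref{thm.fan}, the least fixed point is the set of validities. If one of these stages contained all validities of $U$-depth at most $2$, they would form a hyperarithmetical set, contrary to Theorem~\ref{thm.main}.
\end{proof}

The lower bounds pass to every extension of $\PAL$ in which $U_i$ is effectively definable. In particular, validity in the logic LK of~\cite{lk} is $\Pi^1_1$-hard over S5 with two agents, and validity in single-agent APAL is $\Pi^1_1$-hard over KT, KTB, S4 and S4.2.

\section{A Finitary Axiomatization of the Flat Fragment}\label{sec.flat}

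Both clocks evaluate $U_a$ in updated models. We now show that the infinitary rule can be dispensed with when this never happens.

\begin{definition}
With $\psi$ ranging over $\PAL$, the \emph{flat} formulas are given by
\[
\phi::=\psi\mid U_i\psi\mid\neg\phi\mid(\phi\land\phi)\mid K_i\phi .
\]
The system $\mathbb{LUT}^\flat$ is obtained by restricting $\mathbb{LUT}$ to flat formulas and replacing RU by
\[
\text{RU}^\flat\quad\frac{\eta(\psi\land[p]\neg K_i\psi)}{\eta(U_i\psi)}\qquad\text{where $p$ does not occur in the conclusion.}
\]
\end{definition}

This rule adapts the fresh-variable rule of~\cite{apal}, and the completeness argument below follows~\cite{apal,fan}. Flatness is what makes the rule sound.

\begin{theorem}\label{thm.flat}
A flat formula is derivable in $\mathbb{LUT}^\flat$ iff it is valid over KT. The same holds for KTB, S4 and S5 after adding the flat instances of the usual axioms for these classes.
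\end{theorem}

\begin{proof}
For soundness, only $\text{RU}^\flat$ needs attention. Suppose that its conclusion fails at $\M,s$. By flatness, $\eta$ is built from $\sharp$ using only implications and knowledge operators. By induction on $\eta$, the formula $\eta(\psi\land[\chi]\neg K_i\psi)$ fails at $s$ for some $\chi\in\EL$.

List the variables absent from the conclusion as $p=p_0,p_1,\dots$. Obtain $\M'$ by letting $V'(p_0)$ be the extension of $\chi$ in $\M$ and $V'(p_{n+1})=V(p_n)$, with everything else unchanged. Then $\M$ and $\M'$ have the same $\EL$-definable sets. The truth of a flat formula depends only on the frame, this family of sets, and the values of its own variables. So the side formulas of $\eta$ keep their extensions. Also, $\psi\land[p]\neg K_i\psi$ has the same extension in $\M'$ as $\psi\land[\chi]\neg K_i\psi$ has in $\M$. Hence the premise fails at $\M',s$.

For completeness, call a set of flat formulas a \emph{theory} if it contains the theorems and is closed under modus ponens and the flat instances of the \emph{infinitary} rule RU. The theorems form a theory, because the premises of an instance of RU include a premise for $\text{RU}^\flat$. If $\Gamma$ is a theory, then so are
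\[
\Gamma+\theta=\{\phi\mid\theta\to\phi\in\Gamma\}\qquad\text{and}\qquad\Gamma_i=\{\phi\mid K_i\phi\in\Gamma\},
\]
since prefixing $\theta\to{}$ or $K_i$ preserves admissibility and flatness.

Every consistent theory extends to a maximal consistent one, as follows. Go through all flat formulas $\theta$. If the current theory $\Gamma$ does not contain $\neg\theta$, pass to $\Gamma+\theta$. Otherwise $\theta\notin\Gamma$. In that case, for each of the finitely many instances of RU with conclusion $\theta$, some premise is missing, and we add its negation. The union of the resulting chain is maximal, consistent and closed under RU.

Take the maximal consistent theories as states, with $\Gamma R_i\Delta$ iff $\Gamma_i\subseteq\Delta$, and with the canonical valuation. The axioms give reflexivity and the other frame conditions in the usual way. If $K_i\phi\notin\Gamma$, then $\Gamma_i+\neg\phi$ is consistent and extends to an $R_i$-successor omitting $\phi$. So truth agrees with membership for $\EL$-formulas. The reduction axioms extend this to $\PAL$, and AU and closure under RU extend it to the formulas $U_i\psi$. Induction on $\neg$, $\land$ and $K_i$ then covers all flat formulas. Finally, if $\phi$ is not derivable, adding $\neg\phi$ to the theorems gives a consistent theory, so $\phi$ fails at some state.
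\end{proof}

For one agent over S4, the contrast is sharp. The flat validities are recursively enumerable. But validity becomes $\Pi^1_1$-complete as soon as an unnested $U_a$ may stand under a single Boolean announcement, since the encoding with the ladder clock needs no more than that.

\section{Conclusion and Discussion}\label{sec.conclusion}

We have determined the complexity of the logic of unknowable truths over reflexive frames, and the exact closure ordinal of its proof system. Among the five classes of frames considered, only S5 with a single agent allows an effective axiomatization of the whole language. The flat fragment has a finitary axiomatization over KT, KTB, S4 and S5.

Three questions remain. First, over KT we have not settled the formulas of $U$-depth $1$, which lie between Theorems~\ref{thm.main} and~\ref{thm.flat}. Second, our encoding uses explicit Boolean announcements, so it does not cover the language with only $K_i$ and $U_i$. Third, the frames in Lemma~\ref{lem.modelS4} branch, so the single-agent logic of linear preorders is left open.

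\end{document}
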